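\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\idx}{\mathsf{Index}}
\newcommand{\blambda}{\boldsymbol{\lambda}}

\title{Bandits with Multiple Optimal Arms:\\ The Regret Frontier and Its Sharp Constant}
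\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax regret of a $K$-armed bandit with $A$ optimal arms over $T\ge K$ rounds is of order $\frac{K-A}{\sqrt{KA}}\sqrt T$ \citep{ji2026a,ji2026b}, but no algorithm attains this rate for every $A$. We determine what a single algorithm can guarantee for all $A$ and all $T$ at once. For every nondecreasing sequence with $1\le\lambda_t\le t$, we give an algorithm that knows neither $A$ nor $T$ and whose regret is at most a universal constant times
\[
\frac{K-A}{K}\Big(\lambda_T+\max_{t\le T}\min\Big\{t,\frac{Kt}{A\lambda_t}\Big\}\Big).
\]
Conversely, the worst-case regret of every algorithm is at least a universal constant times one of these functions. The minimax rate is their lower envelope. We then find the leading constant of the trade-off. Among algorithms whose regret is at most $\bar R$ when $A$ arms are optimal, the minimax regret with $B<A$ optimal arms is
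\[
\Big(\frac1{2e}+o(1)\Big)\frac{(K-A)T}{B\bar R},
\]
provided that both regrets are of larger order than their minimax rates and the latter is $o(T)$. Finally, we show that not knowing $A$ costs a factor of order exactly $\min\{K^{1/4},T^{1/6}\}$.
\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner has $T$ rounds to collect rewards from $K$ arms with unknown means, and the best possible worst-case regret is of order $\sqrt{KT}$ \citep{audibert2009,lattimore2020}. The instances that force this rate have one best arm. When a task has many equally good solutions, the learner needs to find only one of them and can do much better \citep{zhu2020,deheide2021}.

\citet{ji2026a} quantified the gain for every number $A$ of optimal arms. For $T\ge K$ they showed that the minimax regret is
\begin{equation}\label{eq:known}
\frac{K-A}{\sqrt{KA}}\sqrt T
\end{equation}
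up to logarithmic factors, and \citet{ji2026b} have since removed the logarithms. These theorems treat one value of $A$ at a time, and the rates \eqref{eq:known} for different $A$ are incompatible with each other. An actual algorithm has a worst-case regret for each $A$ and each $T$, and the minimax theorem says only how low a single entry of this table can be. This leads to the question:
\begin{center}
\emph{Which regret guarantees can one algorithm satisfy simultaneously\\ for all numbers of optimal arms and all horizons?}
\end{center}
For a fixed horizon, \citet{ji2026a} ask for Pareto-optimal algorithms, and \citet{ji2026b} ask for a constant-factor theory with unknown $A$. The closest result is that of \citet{zhu2020}, who identify Pareto-optimal exponents of $T$. Their upper bound loses a factor $\log^{5/2}T$ and does not improve as $A/K\to1$.

We answer the question up to universal constants, with no restriction on $K$, $A$ or $T$. The achievable guarantees are exactly those that dominate
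\begin{equation}\label{eq:Phi}
\Phi_{\blambda}(A,T):=\frac{K-A}{K}\Big(\lambda_T+\max_{t\in[T]}\min\Big\{t,\frac{Kt}{A\lambda_t}\Big\}\Big)
\end{equation}
for some nondecreasing sequence $\blambda=(\lambda_t)$ with $1\le\lambda_t\le t$. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We attain every $\Phi_{\blambda}$ (Theorem~\ref{thm:upper}) and show that every algorithm is bounded below by some $\Phi_{\blambda}$ (Theorem~\ref{thm:lower}). Minimizing over $\blambda$ recovers the log-free form of \eqref{eq:known}. The same theorems show that the price of not knowing $A$ is $\Theta(\min\{K^{1/4},T^{1/6}\})$.
\item We determine the leading constant of the trade-off between two numbers of optimal arms, which is $1/(2e)$ (Theorems~\ref{thm:upper-sharp} and~\ref{thm:lower-sharp}). At a given horizon, any algorithm is matched within a factor $1+\epsilon$ by a member of a one-parameter family of index policies. This holds for all $A$ at once, except in a window of bounded multiplicative width and where the regret is of order $T$.
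\item The main technical difficulty is the sharp lower bound when the two classes have so many optimal arms that any two instances share one. We use Newton's inequalities for symmetric means to convert a regret guarantee for a few suboptimal arms into one for many suboptimal arms, at a loss of $1+o(1)$.
\end{itemize}
We do not determine the leading constant of the unconstrained minimax regret, which falls in the excluded window.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x\wedge y=\min\{x,y\}$ and $x^+=\max\{x,0\}$. The symbols $O$, $\Omega$ and $\Theta$ hide universal constants only, and $O_\xi$ hides constants that depend only on $\xi$. Logarithms are natural. $\KL$ and $\TV$ denote Kullback--Leibler divergence and total variation distance.

\section{Related Work}

\paragraph{Bandits with Multiple Optimal Arms.} \citet{zhu2020} and \citet{deheide2021} run a bandit algorithm on about $(K/A)\log T$ random arms. \citet{deheide2021} also observe that a small exploration bonus is enough when the sample holds many optimal arms, and they treat repeated draws of an arm as independent copies. We use both ideas. \citet{ji2026a} found the factor $(K-A)/K$ in \eqref{eq:known}. \citet{ji2026b} reached \eqref{eq:known} up to constants with two algorithms, one for $A\le K/2$ and one for $A\ge K/2$, each of which carries one arm from epoch to epoch.

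\paragraph{Pareto Frontiers and Adaptivity.} \citet{lattimore2015} characterized, up to constants, the regrets that can be guaranteed simultaneously against the individual arms of a bandit. \citet{hadiji2019} found the admissible exponents for unknown smoothness, and \citet{zhu2020} adapted his method to unknown $A$. Two-point lower bounds for adaptation to $A$ appear in \citet{zhu2020}, \citet{deheide2021} and \citet{ji2026a}. For overlapping sets of optimal arms, \citet{ji2026a} study pull counts under an instance with all means equal and add them up over a cover. Lemmas~\ref{lem:profile} and~\ref{lem:tradeoff} follow that plan and remove its logarithmic loss. The argument for the sharp constant is different.

\paragraph{Nearly Greedy Policies.} \citet{bayati2020} analyze the greedy rule on a random subsample through ruin probabilities of random walks, and \citet{jedor2021} give frequentist bounds in the same spirit. Bonuses inversely proportional to the pull count were used by \citet{cowan2015} and \citet{lee2025}. Describing an index policy through the running minima of its indices goes back at least to \citet{weber1992}. Our algorithm is assembled from these known parts. What is new is that it traces out the whole frontier, with the optimal constant.

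\section{Problem Setup}

An instance $\nu$ gives each arm $a\in[K]$, where $K\ge2$, a reward distribution that has mean $r(a)\in[0,1]$ and is $1$-sub-Gaussian about its mean. The noise may differ between arms. In round $t$, a possibly randomized algorithm picks an arm $a_t$ and observes an independent draw $r_t$ from its distribution. Algorithms are defined for all rounds; one designed for a fixed horizon is continued arbitrarily. Let $r^*=\max_ar(a)$, and call $r^*-r(a)$ the gap of arm $a$. For $A\in[K-1]$, let $\Xi_{K,A}$ be the class of instances with exactly $A$ arms of gap zero. Define
\[
R_{\alg}(A,T)=\sup_{\nu\in\Xi_{K,A}}\EE\sum_{t=1}^T\big(r^*-r(a_t)\big),\qquad R^*(A,T)=\inf_{\alg}R_{\alg}(A,T).
\]
We write $p_A=A/K$ and $q_A=(K-A)/K$, and we drop the subscripts $A$ and $\alg$ when they are clear. A \emph{schedule} is a nondecreasing real sequence $\blambda=(\lambda_t)_{t\ge1}$ with $1\le\lambda_t\le t$. Our object of study is the whole function $R_{\alg}(\cdot,\cdot)$.

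\section{Algorithms and Upper Bounds}\label{sec:upper}

Algorithm~\ref{alg:index} fills $L$ \emph{slots} with random arms and plays greedily after crediting each slot with an initial reward $h$. Slots that hold the same arm keep separate statistics. A little Gaussian noise is added to each observation, so that an almost noiseless suboptimal arm cannot keep the lead too easily. Algorithm~\ref{alg:schedule} restarts this policy whenever a given schedule crosses a power of two.

\begin{algorithm}[t]
\caption{$\idx(L,h,\eta)$}\label{alg:index}
\begin{algorithmic}[1]
\REQUIRE Number of slots $L\ge2$, credit $h\ge1$, noise level $\eta\in(0,1]$.
\STATE Draw $b_1,\dots,b_L$ independently and uniformly from $[K]$. Set $n_i=0$ and $S_i=0$ for $i\in[L]$.
\FOR{each round}
\STATE Select the slot $i$ with the largest index $(S_i+h)/n_i$. The index is $+\infty$ if $n_i=0$, and ties go to the smallest $i$.
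\STATE Pull arm $b_i$, observe the reward $r$, and draw a fresh $Z\sim\mathcal N(0,1)$.
\STATE Set $S_i\leftarrow S_i+r+\eta Z$ and $n_i\leftarrow n_i+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Scheduled $\idx$}\label{alg:schedule}
\begin{algorithmic}[1]
\REQUIRE A schedule $\blambda$.
\FOR{$t=1,2,\dots$}
\STATE Let $L(t)$ be the power of two in $(\lambda_t,2\lambda_t]$.
\STATE If $t=1$ or $L(t)\ne L(t-1)$, discard all data and start a new run of $\idx(L(t),1,1)$.
\STATE Play one round of the current run.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, for every $K\ge2$ and every schedule $\blambda$, Algorithm~\ref{alg:schedule} satisfies
\[
R(A,T)\le C\,\Phi_{\blambda}(A,T)\qquad\text{for all }A\in[K-1]\text{ and }T\ge1 .
\]
\end{theorem}

For the schedule $\lambda_t=t\wedge\lambda$, the bound is $O\big(q_A(\lambda+T/(p_A\lambda))\big)$. The first term dominates when $p_A\lambda^2\ge T$, and the second dominates otherwise. With a large credit and little added noise, we obtain the leading constant on both sides.

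\begin{theorem}\label{thm:upper-sharp}
For every $\epsilon\in(0,1)$ there are $h$, $\eta$ and $C_\epsilon$, depending only on $\epsilon$, with the following property. For every $\lambda\ge1$, the policy $\idx(\lceil\lambda/h\rceil+1,h,\eta)$ satisfies, for all $K\ge2$, $A\in[K-1]$ and $T\ge1$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $R(A,T)\le(1+\epsilon)\,q_A\lambda$ \ if $p_A\lambda^2\ge C_\epsilon T$;
\item $R(A,T)\le(1+\epsilon)\,\dfrac{T}{2e\,p_A\lambda}$ \ if $p_A\lambda^2\le T/C_\epsilon$ and $p_A\lambda\ge C_\epsilon$;
\item $R(A,T)\le(1+\epsilon)\Big(q_A\lambda+\dfrac{T}{2p_A\lambda}\Big)$ \ if $p_A\lambda\ge C_\epsilon$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $A$ is known, part (c) with $\lambda=\sqrt{T/(2p_Aq_A)}$ gives
\[
R^*(A,T)\le(\sqrt2+o(1))\sqrt{(K-A)T/A}\qquad\text{as }AT/K\to\infty .
\]
For $A\le K/2$, the proof of \citet{ji2026b}, which does not aim at a small constant, gives $520\sqrt{KT/A}$.
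\end{remark}

\subsection{Proof Overview of Theorems~\ref{thm:upper} and~\ref{thm:upper-sharp}}

The full proofs are in Appendix~\ref{app:upper}.

\paragraph{Previous Analysis.} Earlier algorithms compete with the best arm of a sample of size $L$, at a cost of $\sqrt{LT}$. The sample must therefore be small, and its size must be matched to $K/A$.

\paragraph{Our Approach.} We take a far larger sample and pay a constant for each slot. Let $Y_i$ be the largest amount by which the index of slot $i$ would ever fall below $r^*$. No slot is pulled at an index lower than $r^*-\min_jY_j$. A slot whose mean is well below this level is abandoned once it has lost its credit, so it costs about $h$. With $\lambda=Lh$, these slots cost about $q\lambda$ in total.

For an optimal slot, $\PP(Y_i>y)$ is at most about $e^{-2hy}$. An arm of gap $\Delta$ can be played for long only if all of the roughly $pL$ optimal slots have fallen below it. This costs at most about
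\[
T\max_{\Delta>0}\Delta e^{-2p\lambda\Delta}=\frac{T}{2e\,p\lambda}.
\]

Theorem~\ref{thm:upper} requires two refinements. The second term must also carry the factor $q$. Moreover, adding worst-case bounds over restarts would lose a logarithm for some schedules. We obtain both refinements by charging each dyadic scale of gaps in proportion to its share of the arms. We sum over restarts first, and the remaining sum over scales telescopes to $O(1/p-1)=O(q/p)$.

\section{Lower Bounds}\label{sec:lower}

The results of this section use only instances with standard Gaussian noise, in both their hypotheses and their conclusions. The first shows that the family in Theorem~\ref{thm:upper} misses nothing.

\begin{theorem}\label{thm:lower}
For every $K\ge2$ and every algorithm, there is a schedule $\blambda$ such that
\[
R(A,T)\ge\frac1{273}\,\Phi_{\blambda}(A,T)\qquad\text{for all }A\in[K-1]\text{ and }T\ge1 .
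\]
\end{theorem}

The second shows that the constant in Theorem~\ref{thm:upper-sharp}(b) is optimal, even for algorithms that are required to meet the bound $q_A\lambda$ at only one value of $A$.

\begin{theorem}\label{thm:lower-sharp}
For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that an algorithm satisfies $R(A,T)\le q_A\lambda$ for some $A\in[K-1]$. Then every $B\in[K-1]$ with $p_B\lambda\ge1$ and $p_B\lambda^2\le T/C_\epsilon$ satisfies
\[
R(B,T)\ge(1-\epsilon)\,\frac{T}{2e\,p_B\lambda}.
\]
\end{theorem}

There is no assumption on $A+B$. In particular, the theorem applies when the algorithm is only known to be good on instances with a single suboptimal arm.

\subsection{Proof Overview of Theorem~\ref{thm:lower}}

We read the schedule off the algorithm, taking $\lambda_t=t\wedge\min_AR(A,t)/q_A$. The first term of \eqref{eq:Phi} is then a lower bound by definition. For the second term, the guarantee at the minimizing $A$ implies that, under a suitable reference instance, some set of $B$ arms receives $O((p_B\lambda_t)^2)$ pulls with constant probability. If these arms are made optimal by a margin of order $1/(p_B\lambda_t)$, the algorithm misses them with constant probability. The details are in Appendix~\ref{app:lower}.

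\subsection{Proof Overview of Theorem~\ref{thm:lower-sharp}}

Let $\Delta=1/(2p_B\lambda)$ and $s=K-A$. If $B\le s$, start from an instance with $s$ arms at $1/2-\Delta$ and the others at $1/2$. Reflect the $B$ least explored low arms to $1/2+\Delta$. The divergence between the two instances is at most $1$, so the reflected arms are missed with probability at least $e^{-1}-o(1)$. The regret is then at least about $\Delta T/e$.

If $B>s$, the instance to be reflected has $B$ low arms. It lies outside $\Xi_{K,A}$, where the algorithm has promised nothing. We therefore choose the low arms at random. The likelihood ratio of $j$ random low arms against the all-equal instance is the $j$th elementary symmetric mean $M_j$ of the single-arm likelihood ratios. Newton's inequalities show that $j$ random low arms are pulled at most about $j/s$ times as often as $s$ of them, for as long as $M_{j-s}$ stays near $1$. Conversely, if the low arms are seldom pulled, a second-moment bound shows that $M_j$ stays near $1$. Each statement needs the other, but together they form a contraction, which proves both. The details are in Appendix~\ref{app:lower-sharp}.

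\section{The Cost of Adapting to the Number of Optimal Arms}\label{sec:adapt}

We record three consequences, which are proved in Appendix~\ref{app:adapt}. The first is the minimax theorem. For $T\ge K$ it is due to \citet{ji2026b}.

\begin{corollary}\label{cor:minimax}
For all $K\ge2$, $A\in[K-1]$ and $T\ge1$, we have $R^*(A,T)=\Theta\big(q_A\min\{T,\sqrt{T/p_A}\}\big)$.
\end{corollary}

The second describes the frontier to first order.

\begin{corollary}\label{cor:sharp}
\textup{(i)} Let $K,A,B,T,\bar R$ vary so that $\lambda=\bar R/q_A$ satisfies $p_A\lambda^2/T\to\infty$, $p_B\lambda^2/T\to0$ and $p_B\lambda\to\infty$. Then
\[
\inf\big\{R_{\alg}(B,T):R_{\alg}(A,T)\le\bar R\big\}=\Big(\frac1{2e}+o(1)\Big)\frac{(K-A)T}{B\bar R}.
\]
\textup{(ii)} Fix $\epsilon\in(0,1)$, and let $C_\epsilon$ be the larger of the constants in Theorems~\ref{thm:upper-sharp} and~\ref{thm:lower-sharp}. Given any algorithm $\alg$ and horizon $T$, put $\lambda=\min_AR_{\alg}(A,T)/q_A$. The policy of Theorem~\ref{thm:upper-sharp} satisfies
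\[
R_{\idx}(A,T)\le\frac{1+\epsilon}{1-\epsilon}\,R_{\alg}(A,T)
\]
for every $A$ with $p_A\lambda\ge C_\epsilon$ and $p_A\lambda^2/T\notin(1/C_\epsilon,C_\epsilon)$.
\end{corollary}

The third says how close a learner who does not know $A$ can stay to one who does.

\begin{corollary}\label{cor:price}
For all $K\ge2$ and $T\ge1$,
\[
\inf_{\alg}\max_{A\in[K-1]}\frac{R_{\alg}(A,T)}{R^*(A,T)}=\Theta\big(\min\{K^{1/4},T^{1/6}\}\big).
\]
Algorithm~\ref{alg:schedule} with $\lambda_t=\min\{K^{1/4}t^{1/2},t^{2/3}\}$ attains this order for all $T$ simultaneously.
\end{corollary}

\section{Conclusion}

We extended the minimax theorem for bandits with multiple optimal arms to a characterization, up to universal constants, of all guarantees that can hold simultaneously over $A$ and $T$. We also showed that the trade-off has leading constant $1/(2e)$, and that a sub-sampled index policy attains it. The leading constant remains open in two places: where $p_A\lambda^2$ is of order $T$, which includes the unconstrained minimax problem, and where the regret is of order $T$.

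\appendix

\section{Proofs of Theorems in Section~\ref{sec:upper}}\label{app:upper}

Throughout this appendix, $v=1+\eta^2\le2$, $\kappa=4e^6/\eta^2$ and $H=h+\kappa$.

\subsection{A Random Walk Lemma}

\begin{lemma}\label{lem:walk}
Let $X_1,X_2,\dots$ be i.i.d.\ copies of $X=X'+\eta Z$, where $X'$ is centered and $1$-sub-Gaussian and $Z\sim\mathcal N(0,1)$ is independent of $X'$. For $d\in\mathbb R$, let $W_n=h+\sum_{k=1}^n(X_k+d)$ and $\theta(d)=\inf\{n\ge1:W_n<0\}$. Then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\PP(\theta(d)<\infty)\le e^{-2hd/v}$ for $d\ge0$;
\item $\EE[\theta(-g)]\le H/g$ for $0<g\le1$;
\item $\EE[\theta(d)\wedge T]\le H(1/d+4dT/\eta^2)$ for $d>0$ and every integer $T\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta=\theta(d)$ and $m_\beta=\EE e^{-\beta(X+d)}$. Jensen's inequality and sub-Gaussianity give
\[
e^{\beta^2\eta^2/2-\beta d}\le m_\beta\le e^{\beta^2v/2-\beta d}.
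\]
For $\beta=2d/v\ge0$, the process $e^{-\beta W_n}$ is thus a nonnegative supermartingale. It starts at $e^{-\beta h}$ and is at least $1$ at time $\theta$. The maximal inequality proves (i).

We next control the overshoot. Put $G_\beta(n)=\EE\sum_{0\le k<\theta\wedge n}e^{-\beta W_k}$. Summing one-step increments gives
\begin{equation}\label{eq:dynkin}
\EE e^{-\beta W_{\theta\wedge n}}=e^{-\beta h}+(m_\beta-1)G_\beta(n).
\end{equation}
Suppose that $-1\le d\le\eta^2/4$. Then $m_1-1\ge\eta^2/4$ and $m_2\le e^6$. Also $G_2(n)\le G_1(n)$, because $W_k\ge0$ for $k<\theta$. Applying \eqref{eq:dynkin} with $\beta=2$ and then with $\beta=1$,
\[
\big(\EE e^{-W_{\theta\wedge n}}\big)^2\le\EE e^{-2W_{\theta\wedge n}}\le e^{-h}+e^6G_1(n)\le\kappa\,\EE e^{-W_{\theta\wedge n}} .
\]
Hence
\begin{equation}\label{eq:overshoot}
\EE e^{-W_{\theta\wedge n}}\le\kappa\qquad\text{for }-1\le d\le\eta^2/4 .
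\end{equation}
For $d=-g$, Wald's identity and $-w\le e^{-w}$ give $g\,\EE[\theta\wedge n]=h-\EE W_{\theta\wedge n}\le H$. Letting $n\to\infty$ proves (ii).

Part (iii) is trivial if $d>\eta^2/4$, since its right side then exceeds $T$. Otherwise let $\beta=4d/\eta^2\in(0,1]$, so that $m_\beta-1\ge\beta d$, and let $f(w)=1-e^{-\beta w}$. By \eqref{eq:dynkin},
\[
\EE f(W_{\theta\wedge n})+\beta d\,G_\beta(n)\le f(h)\le\beta h .
\]
For $w<0$, convexity in $\beta$ gives $-f(w)\le\beta(e^{-w}-1)\le\beta e^{-w}$. Together with \eqref{eq:overshoot}, this yields
\[
\EE\big[f(W_n)\ind\{\theta>n\}\big]+\beta d\,G_\beta(n)\le\beta H\qquad\text{for all }n\ge0 .
\]
Both terms on the left are nonnegative. Since $1=f(w)+e^{-\beta w}$,
\[
\EE[\theta\wedge T]=\sum_{n=0}^{T-1}\EE\big[f(W_n)\ind\{\theta>n\}\big]+G_\beta(T)\le\beta HT+H/d .\qedhere
\]
\end{proof}

\subsection{Basic Properties of Algorithm~\ref{alg:index}}

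Fix an instance in $\Xi_{K,A}$ and run $\idx(L,h,\eta)$ for $T$ rounds. We may generate in advance, for each slot $i$, its arm $b_i$ and an infinite stack of perturbed rewards. These pairs are independent across slots. Let $\Delta_i=r^*-r(b_i)$, let $N_i$ be the number of pulls of slot $i$, and let $I_i(n)$ be its index after $n$ pulls. The regret is $\EE\sum_i\Delta_iN_i$. Define
\begin{gather*}
\tau_i(y)=\inf\{n\ge1:I_i(n)<r^*-y\},\qquad Y_i=r^*-\inf_{n\ge1}I_i(n),\\
Y_{-i}=\min_{j\ne i}Y_j,\qquad D_i=Y_{-i}\wedge1 .
\end{gather*}
Given $b_i$, the time $\tau_i(y)$ is the time $\theta(y-\Delta_i)$ of Lemma~\ref{lem:walk}. It is nondecreasing in $y$, and it is finite exactly when $Y_i>y$. The law of large numbers gives $\Delta_i\le Y_i<\infty$ almost surely. The variable $Y_{-i}$ is independent of the arm and the stack of slot $i$.

If $N_i>\tau_i(y)$, then slot $i$ was once selected with an index below $r^*-y$. All other indices were then below $r^*-y$ as well. So, for all $y\in\mathbb R$,
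\begin{equation}\label{eq:path}
N_i>\tau_i(y)\quad\Longrightarrow\quad Y_{-i}>y .
\end{equation}
In particular, $N_i\le\tau_i(Y_{-i})\wedge T$. Parts (ii) and (iii) of Lemma~\ref{lem:walk} now give
\begin{align}
(\Delta_i-D_i)^+\,\EE[N_i\mid b_i,Y_{-i}]&\le H,\label{eq:below}\\
\EE[N_i\mid b_i,Y_{-i}]&\le H\big(1/x+4xT/\eta^2\big)\qquad\text{for all }x>0\text{ with }x\ge D_i .\label{eq:above}
\end{align}
For \eqref{eq:below}, note that $D_i<\Delta_i$ forces $D_i=Y_{-i}$. For \eqref{eq:above}, the claim is trivial if $D_i=1$, and otherwise $\tau_i(Y_{-i})\le\tau_i(\Delta_i+x)$.

Finally, let $y\in[0,1]$, and suppose that at least a fraction $u$ of the arms have gap at most $y/2$. Since $2h/v\ge1$, Lemma~\ref{lem:walk}(i) gives $\PP(Y_j\le y)\ge u(1-e^{-y/2})\ge uy/4$. As $L-1\ge L/2$,
\begin{equation}\label{eq:tail}
\PP(Y_{-i}>y)\le e^{-Luy/8}.
\end{equation}
Taking $u=p$ and integrating, we obtain
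\begin{equation}\label{eq:moments}
\EE D_i\le\frac8{Lp},\qquad\EE D_i^2\le\frac{128}{(Lp)^2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Here $h=\eta=1$, so $H$ is a universal constant. Fix an instance in $\Xi_{K,A}$. For $k\ge0$, let $\delta_k=2^{-k}$, and let $F_k$ be the fraction of arms with gap at most $\delta_k$. Put $g_k=F_k-F_{k+1}$ and $u_k=F_{k+3}$. Then $F_0=1$, $F_k\downarrow p$ and $\sum_kg_k=q$.

\emph{Step 1: one run.} Consider a run with $L$ slots that lasts $n$ rounds. Each slot is suboptimal with probability $q$. By \eqref{eq:below}, the slots with $D_i\le\Delta_i/2$ therefore contribute at most $2HqL$ to the regret. The other slots contribute at most $\sum_kJ_k$, where
\[
J_k=\delta_k\,\EE\sum_{i=1}^LN_i\,\ind\{\delta_k/2<\Delta_i\le\delta_k,\ D_i>\delta_k/4\}.
\]
Let $z_k=Lu_k\delta_k/32$. Inequality \eqref{eq:tail} applies with $u=u_k$ for every $y\in[\delta_k/4,1]$. We bound $J_k$ in two ways.

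If one of the indicators equals $1$, then $Y_j>\delta_k/4$ for every slot $j$. This includes $j=i$, because $Y_i\ge\Delta_i$. Since $\sum_iN_i=n$, we get
\[
J_k\le n\delta_k\,\PP(Y_{-1}>\delta_k/4)\le n\delta_ke^{-z_k}.
\]
For the second bound, \eqref{eq:tail} gives
\[
\EE\big[D_i\ind\{D_i>\delta_k/4\}\big]\le\Big(\frac{\delta_k}4+\frac8{Lu_k}\Big)e^{-z_k}=\frac8{Lu_k}(1+z_k)e^{-z_k}.
\]
Using \eqref{eq:above} with $x=D_i$, and the independence of $D_i$ and $b_i$,
\[
J_k\le HLg_k\delta_k\,\EE\Big[\Big(\frac1{D_1}+4nD_1\Big)\ind\{D_1>\delta_k/4\}\Big]\le4HLg_k+32H\,\frac{g_k}{u_k}\,n\delta_k(1+z_k)e^{-z_k}.
\]
We use the first bound when $g_k>u_k$ and the second otherwise. The regret of the run is then at most
\begin{equation}\label{eq:run}
6HqL+32H\sum_{k\ge0}\Big(1\wedge\frac{g_k}{u_k}\Big)\,n\delta_k(1+z_k)e^{-z_k}.
\end{equation}

\emph{Step 2: the sum over runs.} Let $\Psi=\max_{t\in[T]}\min\{t,t/(p\lambda_t)\}$, so that $\Phi_{\blambda}(A,T)=q(\lambda_T+\Psi)$. Every $t\le T$ satisfies
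\[
t\le\Psi\max\{1,p\lambda_t\}\le\Psi\max\{1,pL(t)\}.
\]
We truncate the last run at round $T$; the lengths of all runs are deterministic. The runs with $pL\le1$ lie within the first $\Psi$ rounds. They exist only if $p\le1/2$, so together they cost at most $\Psi\le2q\Psi$.

Every other run has length $n\le\Psi pL$, and hence $n\delta_k\le32\Psi pz_k/u_k$. The values of $L$ are distinct powers of two, and their sum is at most $4\lambda_T$. For a fixed $k$, the sum of $z_k(1+z_k)e^{-z_k}$ over the runs is therefore at most
\[
C_1:=\sup_{z\in[1,2]}\sum_{j\in\mathbb Z}2^jz(1+2^jz)e^{-2^jz}<\infty .
\]
By \eqref{eq:run}, the total regret is at most
\begin{equation}\label{eq:total}
2q\Psi+24Hq\lambda_T+1024\,C_1H\,\Psi p\sum_{k\ge0}\frac1{u_k}\Big(1\wedge\frac{g_k}{u_k}\Big).
\end{equation}

\emph{Step 3: the sum over scales.} We have $g_k\le F_k-u_k$. Applying $1\wedge x\le2x/(1+x)$ to $x=(F_k-u_k)/u_k$ gives
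\[
\sum_{k\ge0}\frac1{u_k}\Big(1\wedge\frac{g_k}{u_k}\Big)\le2\sum_{k\ge0}\Big(\frac1{F_{k+3}}-\frac1{F_k}\Big)\le6\Big(\frac1p-1\Big)=\frac{6q}p .
\]
Thus \eqref{eq:total} is $O(q(\lambda_T+\Psi))$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper-sharp}}

\begin{proof}
Let $\xi\in(0,1/2]$, $\eta^2=\xi$ and $h=4e^6/\xi^2$. Then $v=1+\xi$ and $H=(1+\xi)h$. We will take $\xi$ small in terms of $\epsilon$, and then $C_\epsilon\ge1$ large in terms of $\xi$. The choice $L=\lceil\lambda/h\rceil+1$ gives $\lambda\le Lh\le\lambda+2h$. In all three parts $\lambda\ge\sqrt{C_\epsilon}$, so we may assume that $LH\le(1+\xi)^2\lambda$.

Fix an instance in $\Xi_{K,A}$, and let $L^*\sim\mathrm{Bin}(L,p)$ be the number of slots that hold an optimal arm. If $p\lambda\ge C_\epsilon$ and $C_\epsilon$ is large, Chernoff's bound gives
\begin{equation}\label{eq:chernoff}
\PP\big(hL^*<(1-\xi)p\lambda\big)\le e^{-\xi^2pL/2}\le e^{-\xi^2p\lambda/(2h)}\le\frac{\xi}{p\lambda}.
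\end{equation}
Let $\mathcal G$ be the $\sigma$-field generated by $b_1,\dots,b_L$ and the stacks of the suboptimal slots. By Lemma~\ref{lem:walk}(i), for all $y\in\mathbb R$,
\begin{equation}\label{eq:allfall}
\PP\big(Y_j>y\text{ for every optimal slot }j\mid\mathcal G\big)\le e^{-2hL^*y^+/v}.
\end{equation}

\emph{Parts (a) and (c).} Write $\Delta_i=(\Delta_i-D_i)^++(\Delta_i\wedge D_i)$. By \eqref{eq:below}, the regret is at most
\[
qLH+J\le(1+\xi)^2q\lambda+J,\qquad\text{where }J=\EE\sum_i(\Delta_i\wedge D_i)N_i .
\]
Since $\Delta_i\le Y_i$, we have $\Delta_i\wedge D_i\le1\wedge\min_jY_j$. Hence $J\le T\,\EE[1\wedge\min_jY_j]$. If $p\lambda\ge C_\epsilon$, then \eqref{eq:chernoff} and \eqref{eq:allfall} give
\[
J\le\frac T{p\lambda}\Big(\frac{1+\xi}{2(1-\xi)}+\xi\Big),
\]
which proves (c) for small $\xi$.

For (a), suppose first that $p\le1/2$. Then $q\ge1/2$, and \eqref{eq:moments} gives
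\[
J\le T\,\EE D_1=q\lambda\cdot O_\xi\Big(\frac{T}{p\lambda^2}\Big).
\]
If $p>1/2$, apply \eqref{eq:above} with $x=D_i+T^{-1/2}$. Only suboptimal slots contribute to $J$, so \eqref{eq:moments} gives
\[
J\le qLH\cdot\frac5{\eta^2}\,\EE\big[D_1\sqrt T+D_1^2T\big]=q\lambda\cdot O_\xi\Big(\frac{\sqrt T}\lambda+\frac T{\lambda^2}\Big).
\]
In both cases $J\le\xi q\lambda$ when $p\lambda^2\ge C_\epsilon T$ and $C_\epsilon$ is large. This proves (a).

\emph{Part (b).} Let $\gamma=\xi/(p\lambda)\le1$. Call the first $\tau_i(\Delta_i-\gamma)$ pulls of slot $i$ \emph{early}, and its other pulls \emph{late}.

By \eqref{eq:below}, the slots with $D_i\le\Delta_i/2$ cost at most $2LH$ in total. The early pulls of any other slot cost at most $2D_i\,\tau_i(\Delta_i-\gamma)$, which is a product of independent factors. By Lemma~\ref{lem:walk}(ii) and \eqref{eq:moments}, the expected cost of all early pulls is at most
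\[
2LH+L\cdot\frac{16}{Lp}\cdot\frac H\gamma=O_\xi(\lambda).
\]

For the late pulls, condition on $\mathcal G$. We may assume that some slot is suboptimal. List the first $T$ pulls that the index rule would make if only the suboptimal slots were present. This list is $\mathcal G$-measurable, and so is the early or late status of each entry. An index changes only when its slot is pulled, and ties follow a fixed order. Therefore the suboptimal pulls of the true run form an initial segment of the list.

Consider a late entry that belongs to slot $i$. If this pull is made, then $N_i>\tau_i(\Delta_i-\gamma)$. By \eqref{eq:path}, every optimal slot $j$ then has $Y_j>\Delta_i-\gamma$. By \eqref{eq:allfall} and $\max_{x\ge0}xe^{-cx}=1/(ec)$, the conditional expected cost of the entry is at most
\[
\Delta_i\exp\Big(-\frac{2hL^*(\Delta_i-\gamma)^+}v\Big)\le1\wedge\Big(\gamma+\frac v{2ehL^*}\Big).
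\]
Sum over the $T$ entries, use \eqref{eq:chernoff}, and add the early pulls. The regret is at most
\[
\frac T{p\lambda}\Big(\frac{1+\xi}{2e(1-\xi)}+2\xi+O_\xi\Big(\frac{p\lambda^2}T\Big)\Big).
\]
Taking $\xi$ small and then $C_\epsilon$ large proves (b).
\end{proof}

\section{Proofs of Theorems in Section~\ref{sec:lower}}

All rewards in this appendix are Gaussian with variance $1$. Let $\cF_t$ be generated by the algorithm's random seed and the first $t$ rounds, so that $a_t$ is $\cF_{t-1}$-measurable. For $V\subseteq[K]$, let $N_V(t)$ count the pulls of arms in $V$ during the first $t$ rounds, and put $N_V=N_V(T)$. Let $\PP_{V,x}$ be the law on $\cF_T$ when the arms in $V$ have mean $1/2+x$ and the others have mean $1/2$. Let $\PP_0$ be the law when all means equal $1/2$. Divergences are computed with Lemma~\ref{lem:kl}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

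\begin{lemma}\label{lem:profile}
For every algorithm, every $A\in[K-1]$, every set $S$ of $K-A$ arms and every $m\ge1$,
\[
\EE_0[N_S\wedge m]\le4R(A,T)\sqrt m .
\]
Consequently, $R(A,T)\ge q_A\sqrt T/4$.
\end{lemma}

\begin{proof}
Let $\Delta=1/(2\sqrt m)$, $\QQ=\PP_{S,-\Delta}$ and $X=(N_S\wedge m)/m$. The instance behind $\QQ$ is in $\Xi_{K,A}$, so $\EE_{\QQ}N_S\le2R(A,T)\sqrt m$. By Lemma~\ref{lem:testing}(ii),
\[
(1-e^{-1})\,\EE_0X\le\EE_{\QQ}X+\KL(\QQ\|\PP_0)\le\Big(\frac1m+\frac{\Delta^2}2\Big)\EE_{\QQ}N_S\le\frac{9R(A,T)}{4\sqrt m}.
\]
This proves the first claim, since $9/(4(1-e^{-1}))<4$. Taking $m=T$ and averaging over $S$ gives $q_AT\le4R(A,T)\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:tradeoff}
If $R(A,T)\le q_A\lambda$ for some $A\in[K-1]$, then for every $B\in[K-1]$,
\[
R(B,T)\ge\frac{q_B}{272}\min\Big\{T,\frac T{p_B\lambda}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $s=K-A$ and $w=\max\{1,p_B\lambda\}$. We must show that $R(B,T)\ge q_BT/(272w)$. If $T<514w^2$, then $T/w\le23\sqrt T$, and the claim follows from $R(B,T)\ge q_B\sqrt T/4$. Assume from now on that $T\ge514w^2$.

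\emph{Case $B\le s$.} Let $\Delta=1/(16w)$ and $\PP=\PP_{S,-\Delta}$, where $|S|=s$. Let $U$ consist of the $B$ arms of $S$ with the fewest expected pulls under $\PP$. Then
\[
\EE_{\PP}N_U\le\frac Bs\cdot\frac{q_A\lambda}\Delta\le\frac w\Delta=16w^2\le\frac T4 .
\]
Raise the means on $U$ to $1/2+\Delta$. This gives an instance in $\Xi_{K,B}$, whose law $\PP'$ satisfies $\KL(\PP\|\PP')=2\Delta^2\EE_{\PP}N_U\le1/8$. Pinsker's inequality gives $\TV(\PP,\PP')\le1/4$, so $\EE_{\PP'}N_U\le T/2$. The regret under $\PP'$ is at least $\Delta T/2=T/(32w)$.

\emph{Case $B>s$.} Take any set $U$ of $B$ arms, and cover it by $\lceil B/s\rceil\le2B/s$ sets of size $s$. The map $n\mapsto n\wedge m$ is nondecreasing and subadditive, so Lemma~\ref{lem:profile} gives $\EE_0[N_U\wedge m]\le8w\sqrt m$. Choose $m=\lceil256w^2\rceil\le257w^2\le T/2$. By Markov's inequality, $\PP_0(N_U<m)\ge1/2$.

Let $\Delta=1/(2\sqrt m)$, and stop at the $m$th pull of $U$ or at round $T$, whichever comes first. The event $\{N_U<m\}$ is determined at this time, and the divergence from $\PP_0$ to $\PP_{U,\Delta}$ up to this time is at most $m\Delta^2/2=1/8$. Hence $\PP_{U,\Delta}(N_U<m)\ge1/4$. This instance is in $\Xi_{K,B}$, and its regret is at least $\Delta T/8=T/(16\sqrt m)\ge T/(272w)$.
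\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Lambda_t=\min_AR(A,t)/q_A$, which is nondecreasing in $t$. Giving mean $0$ to the $K-A$ arms most likely to be pulled first, and mean $1$ to the rest, shows that $R(A,1)\ge q_A$. Thus $\Lambda_1\ge1$, and $\lambda_t=t\wedge\Lambda_t$ is a schedule.

Fix $B\in[K-1]$ and $T\ge1$. By definition, $R(B,T)\ge q_B\lambda_T$. Moreover, for every $t\le T$,
\[
R(B,T)\ge R(B,t)\ge\frac{q_B}{272}\min\Big\{t,\frac t{p_B\lambda_t}\Big\}.
\]
If $\Lambda_t\ge t$, this holds because $R(B,t)\ge q_Bt$. Otherwise $\lambda_t=\Lambda_t$, and it is Lemma~\ref{lem:tradeoff} at horizon $t$. Combining the two bounds gives $\Phi_{\blambda}(B,T)\le273R(B,T)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-sharp}}\label{app:lower-sharp}

\begin{proof}
Consider any sequence of algorithms and parameters $(K,A,B,T,\lambda)$ such that
\[
R(A,T)\le q_A\lambda,\qquad p_B\lambda\ge1,\qquad\rho:=\frac T{p_B\lambda^2}\to\infty .
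\]
Put $\Delta=1/(2p_B\lambda)\le1/2$. It suffices to prove that $R(B,T)\ge(e^{-1}-o(1))\Delta T$ along every such sequence.

Lemma~\ref{lem:profile} gives $\lambda^2\ge T/16$, so $p_B\le16/\rho\to0$. We may assume that $p_B\le1/2$. Define
\[
m=\Big\lceil\frac{\log(1/p_B)}{2\Delta^2}\Big\rceil,\qquad n=\lfloor1/p_B\rfloor,\qquad\chi=\sqrt{e^{m\Delta^2}/n}.
\]
We have $0\le m\Delta^2-\frac12\log(1/p_B)\le\frac14$ and $T\Delta^2=\rho/(4p_B)$. Therefore
\begin{equation}\label{eq:limits}
m\Delta^2\to\infty,\qquad m/T\to0,\qquad\chi\to0 .
\end{equation}
Let $s=K-A$. For every set $S$ of $s$ arms, the hypothesis gives
\begin{equation}\label{eq:budget}
\Delta^2\,\EE_{S,-\Delta}[N_S]\le\Delta q_A\lambda=\frac s{2B}.
\end{equation}

\paragraph{The case $B\le s$.} Let $\PP=\PP_{S,-\Delta}$, where $|S|=s$. By \eqref{eq:budget}, some $U\subseteq S$ of size $B$ has $\Delta^2\EE_{\PP}N_U\le1/2$. Let $\PP'$ be the law after the means on $U$ are raised to $1/2+\Delta$. Then $\KL(\PP\|\PP')\le1$ and $\PP(N_U\ge m)\le1/(2m\Delta^2)\to0$. By Lemma~\ref{lem:testing}(iii), $\PP'(N_U<m)\ge e^{-1}-o(1)$. The new instance is in $\Xi_{K,B}$, and its regret is at least $\Delta(T-m)\PP'(N_U<m)$. By \eqref{eq:limits}, this is the required bound.

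\paragraph{The case $B>s$.} For an arm $a$ and a set $V$ of arms, define
\[
\ell_a(t)=\exp\Big(-\sum_{u=1}^t\ind\{a_u=a\}\Big(\Delta\big(r_u-\tfrac12\big)+\tfrac{\Delta^2}2\Big)\Big),\qquad\ell_V(t)=\prod_{a\in V}\ell_a(t).
\]
Then $\ell_V(t)$ is the density of $\PP_{V,-\Delta}$ with respect to $\PP_0$ on $\cF_t$. Let $M_j(t)$ be the average of $\ell_V(t)$ over the $j$-element subsets of $[K]$. Let $M_j^{-a}(t)$ be the average over the $j$-element subsets of $[K]\setminus\{a\}$. Both equal $1$ for $j=0$, and each $M_j$ is a $\PP_0$-martingale that starts at $1$.

Let $\QQ_j$ be the joint law of a uniformly random $j$-element set $V$ and a trajectory drawn from $\PP_{V,-\Delta}$. Its restriction to $\cF_T$ has density $M_j(T)$ with respect to $\PP_0$. For $1\le j\le B$ and $x>0$, define the stopping time
\[
\sigma_{j,x}=T\wedge\inf\{t:M_{(j-s)^+}(t)>1+x\}.
\]
It is a function of the trajectory alone and does not involve $V$.

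\emph{Step 1: from $s$ low arms to $j$ low arms.} We claim that
\begin{equation}\label{eq:transfer}
\Delta^2\,\EE_{\QQ_j}\big[N_V(\sigma_{j,x})\big]\le\frac{1+x}{2(1-p_B)}\qquad\text{for }1\le j\le B\text{ and }x>0 .
\end{equation}
Suppose first that $j\le s$, and fix $V$. Lower the means of $s-j$ further arms by a small $\delta>0$. The resulting instance is in $\Xi_{K,A}$, so it satisfies $\Delta^2\EE N_V\le\Delta q_A\lambda=s/(2B)\le1/2$. As $\delta\downarrow0$, its law converges to $\PP_{V,-\Delta}$ in total variation, because the divergence is at most $T\delta^2/2$. This proves \eqref{eq:transfer} for $j\le s$.

Now let $j>s$. For any stopping time $\sigma\le T$, both $\{t\le\sigma\}$ and $a_t$ are $\cF_{t-1}$-measurable. A change of measure in each round gives, for $1\le i\le B$,
\begin{equation}\label{eq:count}
\EE_{\QQ_i}[N_V(\sigma)]=\frac iK\,\EE_0\sum_{t=1}^\sigma\ell_{a_t}(t-1)\,M_{i-1}^{-a_t}(t-1).
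\end{equation}
Lemma~\ref{lem:newton} gives $M_{j-1}^{-a}\le M_{s-1}^{-a}M_{j-s}^{-a}$ at all times. A fraction $1-(j-s)/K\ge1-p_B$ of the $(j-s)$-element sets avoid $a$, so $M_{j-s}^{-a}\le M_{j-s}/(1-p_B)$. For $t\le\sigma_{j,x}$ we have $M_{j-s}(t-1)\le1+x$, and hence
\[
M_{j-1}^{-a_t}(t-1)\le\frac{1+x}{1-p_B}\,M_{s-1}^{-a_t}(t-1).
\]
Applying \eqref{eq:count} with $i=j$ and with $i=s$, we obtain
\[
\EE_{\QQ_j}\big[N_V(\sigma_{j,x})\big]\le\frac{1+x}{1-p_B}\cdot\frac js\cdot\EE_{\QQ_s}[N_V(T)].
\]
Now \eqref{eq:budget} and $j\le B$ give \eqref{eq:transfer}.

\emph{Step 2: low arms that are seldom pulled cannot be detected.} We claim that for $1\le j\le B$, every stopping time $\sigma\le T$ and every $E\in\cF_\sigma$,
\begin{equation}\label{eq:hidden}
\QQ_j\big(E\cap\{N_V(\sigma)<m\}\big)\le\PP_0(E)+\chi .
\end{equation}
We use the standard truncated second-moment method for mixtures. Let $\tilde\ell_V$ be the process $\ell_V$ stopped at the $m$th pull of $V$. It is a $\PP_0$-martingale, and $\tilde\ell_V(\sigma)=\ell_V(\sigma)$ on $\{N_V(\sigma)<m\}$. So the left side of \eqref{eq:hidden} is at most $\EE_0[\tilde M\ind_E]$, where $\tilde M$ is the average of $\tilde\ell_V(T)$ over all $j$-element sets. It remains to show that $\EE_0|\tilde M-1|\le\chi$.

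The process $\ell_V(t)^2e^{-\Delta^2N_V(t)}$ is a $\PP_0$-martingale, so $\EE_0[\tilde\ell_V(T)^2]\le e^{m\Delta^2}$. If $V$ and $V'$ are disjoint, at most one of $\tilde\ell_V$ and $\tilde\ell_{V'}$ can move in round $t$, and $\cF_{t-1}$ determines which one. Their product is therefore a martingale, so $\tilde\ell_V(T)$ and $\tilde\ell_{V'}(T)$ are uncorrelated. Since $nj\le K$, there exist $n$ disjoint $j$-element sets $V_1,\dots,V_n$. Any such sets satisfy
\[
\EE_0\Big|\frac1n\sum_{i=1}^n\tilde\ell_{V_i}(T)-1\Big|\le\sqrt{e^{m\Delta^2}/n}=\chi .
\]
Averaging over all such tuples and using convexity gives $\EE_0|\tilde M-1|\le\chi$.

\emph{Step 3: the contraction.} Let
\[
\omega=\max_{1\le j\le B}\TV\big(\QQ_j|_{\cF_T},\PP_0\big)=\max_{0\le j\le B}\EE_0\big[(M_j(T)-1)^+\big].
\]
Doob's inequality for the submartingale $(M_{(j-s)^+}-1)^+$ gives $\PP_0(\sigma_{j,x}<T)\le\omega/x$. Define
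\[
\cE_{j,x}=\{\sigma_{j,x}=T,\ N_V(\sigma_{j,x})<m\}.
\]
Its complement is the union of $\{N_V(\sigma_{j,x})\ge m\}$ and $\{\sigma_{j,x}<T,\ N_V(\sigma_{j,x})<m\}$. We bound the first event by Markov's inequality, \eqref{eq:transfer} and $p_B\le1/2$, and the second by \eqref{eq:hidden}. This gives
\begin{equation}\label{eq:good}
\QQ_j(\cE_{j,x}^c)\le\frac{1+x}{m\Delta^2}+\frac\omega x+\chi .
\end{equation}
On $\cE_{j,2}$ we have $N_V(T)<m$. For any $E\in\cF_T$, inequality \eqref{eq:hidden} with $\sigma=T$ therefore gives
\[
\QQ_j(E)-\PP_0(E)\le\chi+\QQ_j(\cE_{j,2}^c)\le\frac3{m\Delta^2}+\frac\omega2+2\chi .
\]
The supremum of the left side over $E$ and $j$ is $\omega$. Hence $\omega\le6/(m\Delta^2)+4\chi$, which tends to $0$ by \eqref{eq:limits}.

\emph{Step 4: reflection.} Take $x=\sqrt\omega+p_B$, so that $x\to0$ and $\omega/x\to0$. Write $\sigma=\sigma_{B,x}$ and $\cE=\cE_{B,x}$. By \eqref{eq:good}, $\QQ_B(\cE)\to1$.

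Let $\QQ'$ be the joint law of a uniformly random $B$-element set $V$ and a trajectory drawn from $\PP_{V,\Delta}$. Let $\mathcal H$ be the $\sigma$-field generated by $V$ and $\cF_\sigma$, which contains $\cE$. The set $V$ has the same law under $\QQ_B$ and $\QQ'$. The chain rule, Lemma~\ref{lem:kl} and \eqref{eq:transfer} give
\[
\KL\big(\QQ_B|_{\mathcal H}\,\big\|\,\QQ'|_{\mathcal H}\big)=2\Delta^2\,\EE_{\QQ_B}[N_V(\sigma)]\le\frac{1+x}{1-p_B}=1+o(1).
\]
By Lemma~\ref{lem:testing}(iii), $\QQ'(\cE)\ge e^{-1}-o(1)$. Every instance in the mixture $\QQ'$ lies in $\Xi_{K,B}$, and on $\cE$ more than $T-m$ pulls have gap $\Delta$. Therefore
\[
R(B,T)\ge\Delta(T-m)\,\QQ'(\cE)\ge(e^{-1}-o(1))\,\Delta T .\qedhere
\]
\end{proof}

\section{Proofs of Corollaries in Section~\ref{sec:adapt}}\label{app:adapt}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The schedule $\lambda_t=\min\{t,\sqrt{t/p}\}$ satisfies $\min\{t,t/(p\lambda_t)\}=\lambda_t$. Hence $\Phi_{\blambda}(A,T)=2q\lambda_T$, and Theorem~\ref{thm:upper} gives the upper bound. The lower bound follows from Theorem~\ref{thm:lower}, because $\lambda+\min\{T,T/(p\lambda)\}\ge\min\{T,\sqrt{T/p}\}$ for all $\lambda>0$.
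\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In (i), note that $T/(p_B\lambda)=(K-A)T/(B\bar R)$. The lower bound is Theorem~\ref{thm:lower-sharp}. For the upper bound, fix $\epsilon$ and apply Theorem~\ref{thm:upper-sharp} with $\lambda/(1+\epsilon)$ in place of $\lambda$. Eventually part (a) gives $R(A,T)\le\bar R$, and part (b) gives $R(B,T)\le(1+\epsilon)^2T/(2ep_B\lambda)$. Now let $\epsilon\downarrow0$.

In (ii), we have $\lambda\ge1$ by the proof of Theorem~\ref{thm:lower}. If $p_A\lambda^2\ge C_\epsilon T$, compare Theorem~\ref{thm:upper-sharp}(a) with $R_{\alg}(A,T)\ge q_A\lambda$. If $p_A\lambda^2\le T/C_\epsilon$, compare Theorem~\ref{thm:upper-sharp}(b) with Theorem~\ref{thm:lower-sharp}. The hypothesis of the latter holds at the minimizer that defines $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Let $\varrho=\min\{K^{1/4},T^{1/6}\}$. For the stated schedule, $t/\lambda_t$ is nondecreasing and $\lambda:=\lambda_T=\varrho\sqrt T$. By Theorem~\ref{thm:upper} and Corollary~\ref{cor:minimax}, the ratio at $A$ is at most a universal constant times
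\[
\frac{\lambda+\min\{T,T/(p\lambda)\}}{\min\{T,\sqrt{T/p}\}}\le\varrho+1+\min\Big\{\sqrt{pT},\frac{\sqrt{T/p}}\lambda\Big\}\le\varrho+1+\min\Big\{\sqrt{\frac T\lambda},\frac{\sqrt{KT}}\lambda\Big\}.
\]
The last step bounds the minimum once by the geometric mean and once using $p\ge1/K$. If $\varrho=T^{1/6}$, then $\sqrt{T/\lambda}=\varrho$. If $\varrho=K^{1/4}$, then $\sqrt{KT}/\lambda=\varrho$. So the ratio is $O(\varrho)$.

Conversely, suppose that $R(A,T)\le\Gamma q_A\sqrt{T/p_A}$ for all $A$, where $\Gamma\ge1$. By Corollary~\ref{cor:minimax}, it suffices to show that $\Gamma=\Omega(\varrho)$. At $A=K-1$, the hypothesis of Lemma~\ref{lem:tradeoff} holds with $\lambda=2\Gamma\sqrt T\ge2$. Take $B=\lceil K/\lambda\rceil\le K-1$. Then $p_B\lambda\ge1$, and the lemma gives
\[
\frac T{272\,p_B\lambda}\le\Gamma\sqrt{T/p_B},\qquad\text{that is,}\qquad\frac1{p_B}\le544^2\,\Gamma^4 .
\]
Since $p_B\le1/\lambda+1/K$, we get $\min\{K,2\Gamma\sqrt T\}=O(\Gamma^4)$. Hence $\Gamma=\Omega(K^{1/4})$ or $\Gamma=\Omega(T^{1/6})$.
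\end{proof}

\section{Auxiliary Lemmas}

The first lemma is the divergence decomposition for bandits \citep[Lemma~15.1]{lattimore2020}, in its version for stopping times \citep{kaufmann2016}.

\begin{lemma}\label{lem:kl}
Let $\PP$ and $\PP'$ be the laws of one algorithm on two unit-variance Gaussian instances with means $r$ and $r'$. For every stopping time $\sigma\le T$,
\[
\KL\big(\PP|_{\cF_\sigma}\,\big\|\,\PP'|_{\cF_\sigma}\big)=\frac12\sum_{a\in[K]}\big(r(a)-r'(a)\big)^2\,\EE_{\PP}\big[N_{\{a\}}(\sigma)\big].
\]
\end{lemma}

\begin{lemma}\label{lem:testing}
Let $P$ and $Q$ be probability measures on the same space.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$.
\item If $0\le X\le1$, then $(1-e^{-1})\,\EE_PX\le\EE_QX+\KL(Q\|P)$.
\item If $P(E)=\alpha>0$, then $Q(E)\ge\exp\big(-(\KL(P\|Q)+\mathrm{Ent}(\alpha))/\alpha\big)$. Here $\mathrm{Ent}$ is the binary entropy, which tends to $0$ as $\alpha\to1$.
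\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Pinsker's inequality. For (ii), the Donsker--Varadhan inequality gives
\[
\EE_QX+\KL(Q\|P)\ge-\log\EE_Pe^{-X}\ge\EE_P[1-e^{-X}]\ge(1-e^{-1})\,\EE_PX .
\]
For (iii), data processing for the partition $\{E,E^c\}$ gives $\KL(P\|Q)\ge\alpha\log(1/Q(E))-\mathrm{Ent}(\alpha)$.
\end{proof}

\begin{lemma}\label{lem:newton}
For positive numbers $x_1,\dots,x_n$, let $E_i$ be the average of $\prod_{a\in V}x_a$ over the $i$-element sets $V\subseteq[n]$, with $E_0=1$. Then $E_{i+k}\le E_iE_k$ whenever $i,k\ge0$ and $i+k\le n$.
\end{lemma}

\begin{proof}
Newton's inequalities state that $E_{l-1}E_{l+1}\le E_l^2$ for $1\le l<n$ \citep[Theorem~51]{hardy1952}. So the ratios $E_l/E_{l-1}$ are nonincreasing in $l$, which gives $E_{i+k}/E_i\le E_k/E_0$.
\end{proof}

\end{document}
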